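# Multi-Objective Influence Maximization over Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Multi-Objective Influence Maximization (IM), a campaign selects $k$ seeds subject to constraints on $m$ emphasized groups. Group $i$ must receive a fraction $t_i$ of the influence it would get if all seeds were chosen for it. The groups may overlap, yet the known guarantees charge for each of them as if they were disjoint. We ask which thresholds can be promised when one knows only how the groups overlap.

Call a set of groups a *chain* if it can be ordered so that each group has a member outside all earlier ones. Under both the Independent Cascade (IC) and Linear Threshold (LT) models, we prove that the thresholds can be met in every network with a given overlap pattern if and only if $\sum_{i\in C}\lceil t_ik\rceil\le k$ for every chain $C$. For a fixed pattern, fixed thresholds and large $k$, they can be met in randomized polynomial time if $\prod_{i\in C}(1-t_i)>1/e$ for every chain. Under IC they cannot if some product is below $1/e$, unless NP = RP.

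We also approximate any feasible list of explicit influence quotas within $1-1/e-\varepsilon$ once $k\ge cr/\varepsilon^5$, where $r$ is the size of the largest chain and $c$ is an absolute constant. For growing $m$, earlier algorithms require a budget of order at least $m\log m$, whereas $r$ is at most $m$ and can be exponentially smaller.

## 1 INTRODUCTION

*Influence Maximization* (IM) asks for $k$ users of a social network whose recommendations reach the largest audience [13]. Gershtein, Milo and Youngmann [10] introduced *Multi-Objective IM* for campaigns with several audiences. These *emphasized groups* are defined by boolean queries over profile attributes, and a group $g_i$ is protected by a threshold $t_i$: it must get a $t_i$-fraction of its own optimal influence.

Their MOIM algorithm reserves $\lceil -k\ln(1-t_i)\rceil$ seeds for each constrained group. Up to rounding, this fits in the budget when $\sum_i t_i\le 1-1/e$. Every additional group therefore leaves less for the others. However, groups defined over common attributes overlap heavily, and it is not clear that all of them can be in conflict at once.

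*Example 1.1.* A health agency emphasizes four groups: women, men, young users and old users. Splitting the budget among them guarantees each a quarter of its optimum. We show that a third can always be given to all four when $3$ divides $k$, and that a third is best possible.

*Example 1.2.* A platform records $d$ interest tags and protects every audience of the form "has at least one tag in $T$". There are $2^d-1$ such groups, so existing guarantees need exponentially many seeds. We show that these groups cost as much as $d$ disjoint ones.

This leads to the question we study. *Given the way the groups overlap, and nothing else about the network, which thresholds can be promised?* The answer depends on the *chains* of groups, defined in the abstract, and on the size $r$ of the largest chain. In the two examples, $r=3$ and $r=d$. Our contributions are as follows.

**The feasible thresholds.** For every overlap pattern and every $k$, under IC and LT, thresholds can be met in all networks exactly when $\sum_{i\in C}\lceil t_ik\rceil\le k$ for all chains $C$. In particular, the best common threshold is $\lfloor k/r\rfloor/k$ (Section 3.2).

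**The computational boundary.** For a fixed pattern, fixed thresholds and large $k$, randomized polynomial time suffices if every chain has $\prod_{i\in C}(1-t_i)>1/e$. Under IC, it does not suffice if one chain has a product below $1/e$, unless NP = RP. For a common threshold, the boundary is $1-e^{-1/r}$ (Section 3.3).

**The Chain-MOIM algorithm.** Both positive results follow from a merging lemma. Let every group propose an arbitrary seed set. Then there is one chain whose proposals, taken together, give *every* group at least as much as its own proposal does (Section 4.1).

**Explicit quotas.** The closely related RSOS problem [14] prescribes a value for each objective. For growing $m$, the best condition we know of for a $(1-1/e-\varepsilon)$-approximation is $k\ge108\,m\log m/\varepsilon^3$ [21]. For group influences under IC or LT, we prove that $k\ge cr/\varepsilon^5$ suffices, for any number of groups. The dependence on $\varepsilon$ is worse, but $m$ is replaced by $r$ and the logarithm disappears. A linear dependence on $r$ is necessary unless NP = RP (Sections 4.2 and 5).

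Section 6 discusses related work and Section 7 concludes. The appendix contains the proofs omitted from the main text.

## 2 PRELIMINARIES

### 2.1 Influence Maximization

A network is a weighted directed graph on a set $V$ of $n$ users, and influence spreads according to the IC or LT model [13]. Let $p_v(S)$ be the probability that a seed set $S$ covers the user $v$. Seeds cover themselves. The emphasized groups $g_1,\dots,g_m\subseteq V$ are nonempty and are listed in the input. For a budget $k\ge1$, put
$$I_i(S)=\sum_{v\in g_i}p_v(S),\qquad OPT_i=\max_{|S|\le k}I_i(S)\ \ge 1 .$$
Each $I_i$ is monotone and submodular [13]. On such a function, $b$ greedy steps reach at least a $1-e^{-b/k}$ fraction of the best value of a $k$-set [17].

### 2.2 Reduction to Maximum Coverage

In both models, $p_v(S)$ is the probability that $S$ meets a random *Reverse Reachability* (RR) set of $v$, which can be sampled in polynomial time [2, 13]. Draw $N$ RR sets for every user. Let $\hat p_v(S)$ be the fraction of the sets of $v$ that $S$ meets, and let $\hat I_i=\sum_{v\in g_i}\hat p_v$.

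Apply Hoeffding's inequality with accuracy $\eta/n$ to all $n2^n$ pairs $(v,S)$. For some $N=O(n^3/\eta^2)$, with probability at least $0.9$,
$$|\hat I_i(S)-I_i(S)|\le\eta\quad\text{for all } i \text{ and all } S\subseteq V. \tag{1}$$

The sample is a *Maximum Coverage* (MC) instance with groups. Its elements are the sampled RR sets, a node covers the RR sets that contain it, and an RR set belongs to the same groups as its root.

## 3 PROBLEM FORMULATION

### 3.1 Overlap patterns and chains

The *profile* of a user $v$ is $\{i:v\in g_i\}$. The *overlap pattern* $\mathcal P$ of a network is the set of profiles that occur in it. It records neither the edges nor the number of users with each profile.

**Definition 3.1 (Chain).** A set $C\subseteq[m]$ is a *chain* if it has an ordering $i_1,\dots,i_\ell$ with $g_{i_j}\not\subseteq g_{i_1}\cup\dots\cup g_{i_{j-1}}$ for all $j$. The *chain length* $r$ is the largest size of a chain.

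Chains depend only on $\mathcal P$. The parameter $r$ is known from constraint satisfaction and sparsification [3, 15]. A chain gives a triangular submatrix with unit diagonal in the group–user incidence matrix. Hence $r$ is at most the rank of this matrix over any field.

*Example 3.2.* Assume that all attribute combinations occur. In Example 1.1, (women, young, men) is a chain and any three groups cover everyone, so $r=3$. In Example 1.2, each group of a chain must bring a new tag, so $r=d$. With ten binary attributes, there are 200 groups that fix the values of one or two attributes. Their indicators are multilinear polynomials of degree at most two, so $r\le1+10+45=56$.

### 3.2 The constraint thresholds

A seed set $S$ *meets* thresholds $t\in[0,1]^m$ if $|S|\le k$ and $I_i(S)\ge t_i\cdot OPT_i$ for all $i$.

In [10], one group serves as the objective. We treat it like the others, so its threshold is a guarantee against its unconstrained optimum, as in the analysis of MOIM. This implies the same guarantee against the constrained optimum. Our lower bounds concern only the former.

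**Theorem 3.3.** *Fix an overlap pattern $\mathcal P$, a budget $k$ and thresholds $t\in[0,1]^m$. Under either IC or LT, every network with pattern $\mathcal P$ has a seed set meeting $t$ if and only if*
$$\sum_{i\in C}\lceil t_ik\rceil\le k\quad\text{for every chain } C. \tag{2}$$

Necessity uses networks in which the groups of a chain are influenced at very different scales. Sufficiency is less apparent, since (2) leaves no seeds for the groups outside the chain.

### 3.3 Approximation lower bound

Call $t$ *efficiently satisfiable* for $\mathcal P$ if there are a constant $k_0$ and a randomized polynomial-time algorithm with the following property. For every network with pattern $\mathcal P$ and every $k\ge k_0$, it returns a set meeting $t$ with probability at least $2/3$.

**Theorem 3.4.** *Fix $\mathcal P$ and $t\in[0,1]^m$, and let $\theta=\min_C\prod_{i\in C}(1-t_i)$, where $C$ ranges over all chains.*

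*(a) If $\theta>1/e$, then $t$ is efficiently satisfiable under IC and LT.*

*(b) If $\theta<1/e$, then $t$ is not efficiently satisfiable under IC, unless NP = RP.*

Thus, under IC and for large $k$, a common threshold strictly between $1-e^{-1/r}$ and $1/r$ always has a solution, but finding one is hard. We do not settle the case $\theta=1/e$, or part (b) under LT.

## 4 ALGORITHMS

Our first algorithm merges solutions that were computed separately for the groups. The second rounds a fractional solution computed for all of them jointly. Neither needs to know $r$.

### 4.1 The Chain-MOIM algorithm

**Lemma 4.1 (Merging).** *Suppose that each $p_v$ is nonnegative and monotone. For any seed sets $S_1,\dots,S_m$ there is a chain $C$ such that $S=\bigcup_{j\in C}S_j$ satisfies $I_i(S)\ge I_i(S_i)$ for every $i\in[m]$.*

*Proof.* We label users with group indices. A user $v$ with label $j$ has credit $b_v=p_v(S_j)$. Initially all users are unlabeled and have credit $0$. While some group has $\sum_{v\in g_i}b_v<I_i(S_i)$, give the label $i$ to *all* members of $g_i$, overwriting their old labels.

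Such a step raises the total credit inside $g_i$ to $I_i(S_i)$ and changes nothing outside $g_i$. So $\sum_{v\in V}b_v$ strictly increases, no labeling repeats, and the process stops.

Let $C$ be the set of labels present at the end. Order it by the last time each label was applied, most recent first. A user with final label $j$ lies in $g_j$. It lies in no group that precedes $j$ in this order, since that group would have overwritten its label. Hence $C$ is a chain.

By monotonicity, $p_v(S)\ge b_v$ for every $v$. The stopping condition gives $I_i(S)\ge\sum_{v\in g_i}b_v\ge I_i(S_i)$ for every $i$. ∎

*Example 4.2.* In Example 1.1, suppose that the labels women, young, men and old are applied in this order. The label "women" then disappears, and its seeds are released. If women are now short of credit, they overwrite again and "young" disappears. At most three labels are ever present, and the growing total credit prevents cycling.

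Algorithm 1 applies the lemma to the sets that MOIM computes.

> **Algorithm 1: Chain-MOIM**
>
> **Input:** a network, groups $g_1,\dots,g_m$, a budget $k$, thresholds $t\in[0,1)^m$, and $\varepsilon>0$.
>
> 1. Sample RR sets as in Section 2.2, with $\eta=\varepsilon/2$.
> 2. For each $i$, let $S_i$ be the result of $k_i=\lceil-k\ln(1-t_i)\rceil$ greedy steps on $\hat I_i$.
> 3. Run the labeling process of Lemma 4.1, using $\hat p_v$ and $\hat I_i$.
> 4. Return the union of the sets $S_j$ whose labels remain.

**Theorem 4.3.** *Under IC or LT, suppose that $\sum_{i\in C}k_i\le k$ for every chain $C$. Chain-MOIM runs in time polynomial in the input size and $1/\varepsilon$, and returns a set $S$ of at most $k$ seeds. With probability at least $0.9$, $I_i(S)\ge(t_i-\varepsilon)OPT_i$ for all $i$.*

The merging step makes no assumption about the sets $S_i$. Any other single-group algorithm can therefore be used in line 2.

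### 4.2 Rounding a fractional solution

Consider an MC instance with node set $V$ and groups $g_1,\dots,g_m$ of elements. For $x\in\mathbb R_{\ge0}^V$, write $|x|=\sum_vx_v$, and let $x(a)$ be the total weight of the nodes that cover the element $a$.

Independent rounding, as in the RMOIM algorithm of [10], preserves each group's cover in expectation. The next theorem preserves all covers simultaneously.

**Theorem 4.4.** *Let the groups have chain length $r$, let all entries of $x$ be multiples of $2^{-h}$, and let $0<\varepsilon\le1/2$. Algorithm 2 runs in time polynomial in the input size, $2^h|x|$, $h$ and $1/\varepsilon$. Its output $S$ always covers at least*
$$(1-\varepsilon)\sum_{a\in g_i}\bigl(1-e^{-x(a)}\bigr)$$
*elements of every group $g_i$, and $\mathbb E|S|\le|x|+O(r/\varepsilon^4)$.*

The algorithm represents $x$ by *tokens*, which are copies of nodes. It repeatedly discards a random half of the tokens, doubles the weight of the others, and restores a few. Let $\phi_\pi(d)=1-(1-\pi)^d$, with $0^0=1$. This is the probability that at least one of $d$ tokens is active, when each is active independently with probability $\pi$.

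> **Algorithm 2: Halve and repair**
>
> 1. Let $M$ consist of $2^hx_v$ tokens for each node $v$.
> 2. For $l=h-1,\dots,0$, with $\pi=2^{-l}$ and $\delta=2^{-l/5}\varepsilon/48$:
>    - **Trim.** For each element $a$, let $M_a$ be the tokens of $M$ covering $a$, keeping only $\lceil2\ln(1/\delta)/\pi\rceil$ of them if there are more. Put $f_a(K)=\phi_\pi(|K\cap M_a|)$ and $\mu_a=\phi_{\pi/2}(|M_a|)$. For a set $Y$ of elements, put $f_Y=\sum_{a\in Y}f_a$ and $\mu_Y=\sum_{a\in Y}\mu_a$.
>    - **Halve.** Draw a uniformly random $R\subseteq M$ and set $K\leftarrow R$.
>    - **Repair.** While some group $g$ has $f_g(K)<(1-5\delta)\mu_g$, add to $K$ a token $u\in M\setminus K$, drawn with probability proportional to $f_g(\{u\})$.
>    - Set $M\leftarrow K$.
> 3. Return the nodes that still have a token.

The difficulty is to bound the number of repairs, since a union bound over the groups would cost a factor of $\log m$. By duality, it suffices to repair each weighted sum of groups cheaply. We express such a sum as an average over nested families of sets. One random contraction process approximates any given such family with probability $\delta^{O(r)}$, and Talagrand's inequality then handles all weighted sums at once.

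## 5 CONNECTION TO THE RSOS PROBLEM

In the explicit-value variant of Multi-Objective IM [10], the groups $g_2,\dots,g_m$ have quotas $q_2,\dots,q_m\ge0$ that some set of at most $k$ seeds satisfies. Let $q_1$ be the largest value of $I_1$ among such sets. The algorithm is not given $q_1$. This variant includes the feasible instances of RSOS whose objectives are group influences.

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds under IC and LT. Let $0<\varepsilon\le1/2$, let the quotas be feasible, and let $k\ge cr/\varepsilon^5$. In time polynomial in the input size and $1/\varepsilon$, one can find, with probability at least $2/3$, a set $S$ with $|S|\le k$ and*
$$I_i(S)\ge(1-1/e-\varepsilon)\,q_i\quad\text{for all } i\in[m].$$

Under IC, the factor $1-1/e$ cannot be improved even for one group, unless NP = RP [8].

The hitting-set reduction of [14] shows that the budget must be linear in $r$. Take a Vertex Cover instance with maximum degree three and no isolated vertices, an NP-hard case [9]. Let its vertices be the users of an edgeless network, and let its edges be groups with quota $1$. A cover of size $k$ can exist only if $n\le4k$, so we may assume $r\le n\le4k$. A seed set gives all groups positive influence exactly when it is a vertex cover. Thus no positive factor is attainable under the condition $k\ge r/4$, unless NP = RP.

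## 6 RELATED WORK

The closest work is [10], which introduced relative thresholds, the budgets $k_i$ and an LP for Multi-Objective IM. It allows overlapping groups, but its guarantees do not benefit from the overlap. Rui et al. [20] also combine per-group solutions, obtaining a factor of $(1-1/e-\varepsilon)/m$ for maximin influence with arbitrary groups. We are not aware of an earlier characterization of feasible thresholds by the overlap pattern.

RSOS was introduced by Krause et al. [14]. A $(1-1/e-\varepsilon)$-approximation is known for constant $m$ [5], for $m=o(k/\log^3k)$ [24], and for $k\ge108\,m\log m/\varepsilon^3$ [21]. Tsang et al. [23] develop this approach for fair IM. Bajpai et al. [1] round fractional solutions with $O(m\log m)$ extra elements for fixed $\varepsilon$. These results hold for arbitrary monotone submodular objectives. Ours use the fact that the objectives are sums of the same per-user functions over different groups.

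Chain length was defined by Lagerkvist and Wahlström [15]. Brakensiek and Guruswami [3] showed that it determines the size of weighted sparsifiers of set systems up to logarithmic factors; see also [4, 16]. Our lower bounds borrow their use of geometrically growing weights along a chain. A sparsifier reweights the terms of a linear sum, whereas a seed has unit cost and affects many users nonlinearly.

Several other ingredients have precedents. Oveis Gharan and Sahami [18] prove a non-algorithmic one-sided halving theorem for binary linear codes, by a flipping argument similar in spirit to Lemma 4.1. Repeated halving is standard in sparsification [3]. Random contraction is due to Karger [12] and is applied to chain length in [4]. Our repair rule follows Pitt [19], and our exponential clocks follow Cohen [6].

## 7 CONCLUSION AND FUTURE WORK

Emphasized groups compete for seeds only along chains. This gives an exact test for the thresholds that every network can meet, and a matching computational boundary under IC. It also gives a $(1-1/e-\varepsilon)$-approximation for feasible quotas with a budget linear in the chain length.

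Three questions remain. The first is whether Theorem 3.4(b) holds under LT. The second is the right dependence on $\varepsilon$ in Theorem 5.1. Finally, our extremal networks have size exponential in the length of the chain, so higher thresholds may be possible when the number of users is bounded.

## A MISSING PROOFS

### A.1 Proofs of Section 3

In both lower bounds we rename the groups so that the chain under discussion is $1,\dots,\ell$, in chain order. For each $j\le\ell$ there is then a profile $P_j\in\mathcal P$ that contains $j$ and none of $1,\dots,j-1$. In particular, a user with profile $P_{j'}$ is not in $g_j$ when $j'>j$.

**Proof of Theorem 3.3.** Assume (2). Order an optimal seed set for $g_i$ greedily. Its marginal gains are nonincreasing, so a prefix $S_i$ of at most $\lceil t_ik\rceil$ seeds has $I_i(S_i)\ge t_iOPT_i$. Lemma 4.1 gives a set $S$ with $I_i(S)\ge t_iOPT_i$ for all $i$. By (2), $|S|\le k$.

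Conversely, suppose that the chain $1,\dots,\ell$ violates (2), and let $L$ be a large integer. For each $j\le\ell$, create $k$ disjoint stars of *type* $j$. Each has $L^j$ nodes, all with profile $P_j$, and edges of weight $1$ from its center to its leaves. Add one isolated user for each profile in $\mathcal P$. The resulting pattern is exactly $\mathcal P$.

In both models a center covers its whole star, so $OPT_j\ge kL^j$. Suppose that $S$ meets $t$ and has $s_j$ seeds in stars of type $j$. Each other seed can cover at most $L^{j-1}$ members of $g_j$. Therefore
$$t_jkL^j\le I_j(S)\le s_jL^j+kL^{j-1}.$$
So $s_j\ge t_jk-k/L$, which forces $s_j\ge\lceil t_jk\rceil$ when $L$ is large enough. Summing over $j$ gives $|S|>k$, a contradiction. ∎

For a collection $A$ of sets in an MC instance with universe $\Omega$, let $F(A)$ be the fraction of $\Omega$ that $A$ covers. We use the following form of Feige's theorem [8].

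**Fact A.1** ([7, Proposition 3.2]). *For every fixed $0<\eta<1/e$, given an MC instance and $k$, it is NP-hard to distinguish between the following cases.*

- *YES: some $k$ sets cover $\Omega$.*
- *NO: every collection $A$ of at most $2k$ sets has $F(A)\le1-e^{-|A|/k}+\eta$.*

**Proof of Theorem 3.4.** (a) Choose $\varepsilon>0$ such that the thresholds $t_i'=t_i+\varepsilon$ are below $1$ and their minimum chain product $\theta'$ still exceeds $1/e$. For large $k$, every chain $C$ satisfies
$$\sum_{i\in C}\lceil-k\ln(1-t'_i)\rceil\le k\ln(1/\theta')+m\le k .$$
Apply Theorem 4.3 to $t'$.

(b) Let $1,\dots,\ell$ be a chain whose product is below $1/e$. Fix $0<\eta<1/e$ with $\prod_{j\le\ell}(1-t_j+2\eta)<1/e$. Take an instance from Fact A.1. If $k<k_0$, solve it by enumeration.

Otherwise let $L=\lceil(\ell+k)/\eta\rceil$ and build $\ell$ disjoint copies of the instance. Copy $j$ has one node for each set and $L^j$ users with profile $P_j$ for each element. A set node has edges of weight $1$ to all users of its elements in the same copy. Give the set nodes arbitrary profiles from $\mathcal P$, and add one isolated user for each profile. The network has pattern $\mathcal P$, and its size is polynomial because $\ell$ is constant.

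Run the supposed algorithm, and let $A_j$ be the sets whose nodes it selects in copy $j$. Accept if its output $S$ has at most $k$ seeds and $F(A_j)\ge t_j-\eta$ for all $j\le\ell$.

In the YES case, $OPT_j\ge|\Omega|L^j$. Every covered member of $g_j$ is a seed, a user covered by $A_j$, or an element user of an earlier copy. If $S$ meets $t$, then
$$t_j|\Omega|L^j\le k+F(A_j)|\Omega|L^j+\ell|\Omega|L^{j-1}.$$
This gives $F(A_j)\ge t_j-\eta$, so we accept with probability at least $2/3$.

In the NO case, acceptance would imply $e^{-|A_j|/k}\le1-t_j+2\eta$ for all $j$. Since $\sum_j|A_j|\le k$, multiplying these inequalities gives $1/e\le\prod_j(1-t_j+2\eta)$, contrary to the choice of $\eta$. So we never accept, and NP = RP follows. ∎

### A.2 Proofs of Section 4.1

**Proof of Theorem 4.3.** All credits are multiples of $1/N$, and their sum is at most $n$. The labeling process therefore takes at most $nN$ steps. The remaining labels form a chain, so $|S|\le k$. If (1) holds, then Lemma 4.1 and the greedy guarantee give
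$$I_i(S)\ge\hat I_i(S_i)-\eta\ge t_i(OPT_i-\eta)-\eta\ge(t_i-\varepsilon)OPT_i,$$
where the last step uses $OPT_i\ge1$. ∎

### A.3 Proofs of Section 4.2

We use two standard inequalities for a uniformly random subset $R$ of a finite set $M$.

- **Harris's inequality** [11]. The probability that several increasing events all occur is at least the product of their probabilities.
- **Talagrand's inequality** [22]. For a nonempty family $B\subseteq2^M$, define
$$D(R,B)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{Q\in B}\ \sum_{u\in R\triangle Q}\alpha_u .$$
Then $\mathbb E\exp(D(R,B)^2/4)\le1/\Pr[R\in B]$.

Fix one iteration of Algorithm 2, with its $M$, $\pi$, $\delta$ and trimmed sets $M_a$. Each $f_a$ is monotone and submodular, with $f_a(\emptyset)=0$. Write $f_a(u)$ for $f_a(\{u\})$, and let $\Lambda=3+2\ln(1/\delta)$. Then
$$\mathbb E f_a(R)=\mu_a,\qquad f_a(M)\le2\mu_a,\qquad\sum_{u\in M}f_a(u)\le\Lambda\mu_a. \tag{3}$$
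The first identity follows from independence. The second follows by taking expectations in $f_a(M)\le f_a(R)+f_a(M\setminus R)$. For the third, let $s=\pi|M_a|/2\le\ln(1/\delta)+1/2$. The sum equals $2s$, while $\mu_a\ge1-e^{-s}\ge s/(1+s)$.

**The contraction process.** This process is used only in the analysis, and is independent of $R$. Let $\mathcal U$ be the family of all unions of groups, including $\emptyset$.

If $U_0\subsetneq\dots\subsetneq U_s$ are in $\mathcal U$, then $s\le r$. Indeed, choosing for each $j\ge1$ a group contained in $U_j$ but not in $U_{j-1}$ gives a chain.

The process maintains $Z^1,Z^2,Z^3\in\mathcal U$, each initially the union of all groups. Let $Y=Z^1\cap Z^2\cap Z^3$. While $\mu_Y>0$, it performs the following step:

1. Draw $a\in Y$ with probability $\mu_a/\mu_Y$, and independently draw $j\in\{1,2,3\}$ uniformly.
2. Replace $Z^j$ by the union of all groups contained in $Z^j\setminus\{a\}$.

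Each step strictly shrinks one $Z^j$, so there are at most $3r$ steps. Let $\mathcal Y$ be the family of values taken by $Y$. At most $3r$ of them have $\mu_Y>0$.

**Lemma A.2.** *For $j=1,2,3$, let $(U^j_s)_{s>0}$ be a nondecreasing family of members of $\mathcal U$, and put $X_s=U^1_s\cap U^2_s\cap U^3_s$. With probability at least $(\delta/3)^{3r}$, for every $s$ there is $Y\in\mathcal Y$ such that*
$$X_s\subseteq Y\quad\text{and}\quad\mu_{Y\setminus X_s}\le\delta\mu_Y. \tag{4}$$

*Proof.* There are finitely many distinct triples $(U^1_s,U^2_s,U^3_s)$. Treat them as targets, from largest to smallest. We try to maintain the invariant $U^j_s\subseteq Z^j$ for the current target and all $j$. It holds initially, and it implies $X_s\subseteq Y$.

Whenever (4) holds, move to the next target. This preserves the invariant.

If (4) fails, then $\mu_{Y\setminus X_s}>\delta\mu_Y$, so $\mu_Y>0$ and the process takes another step. With probability at least $\delta/3$, it draws $a\notin X_s$ together with an index $j$ for which $a\notin U^j_s$. In that case $U^j_s$ is a union of groups inside $Z^j\setminus\{a\}$, so the invariant is preserved.

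There are at most $3r$ steps. Hence, with probability at least $(\delta/3)^{3r}$, the invariant holds as long as a target remains. If the process stops while targets remain, then $\mu_Y=0$ and all of them satisfy (4). ∎

For nonnegative element weights $w$, write $f_w=\sum_aw_af_a$ and $\mu_w=\sum_aw_a\mu_a$. Call $w$ a *group weighting* if $w_a=\sum_{i:a\in g_i}y_i$ for some $y\in\mathbb R^m_{\ge0}$.

**Lemma A.3.** *There is a positive function $\tau(R)$ with $\mathbb E\,\tau(R)^2\le12r\ln(6/\delta^2)$ such that, for all $R,T\subseteq M$ and all group weightings $w$,*
$$f_w(R\cup T)\ge(1-3\delta)\mu_w-4\tau(R)\Bigl(\sum_{u\notin T}f_w(u)^2\Bigr)^{1/2}. \tag{5}$$

*Proof.* **Step 1: defining $\tau$.** For an outcome $\mathcal Y$ of the contraction process, let
$$B_{\mathcal Y}=\{Q\subseteq M:\ f_Y(Q)\ge(1-\delta)\mu_Y\text{ for all }Y\in\mathcal Y\}.$$
By (3), $f_Y(R)$ has mean $\mu_Y$ and is at most $2\mu_Y$. Each condition therefore holds with probability at least $\delta/2$, and it holds always if $\mu_Y=0$. The conditions are increasing, so Harris's inequality gives $\Pr[R\in B_{\mathcal Y}]\ge(\delta/2)^{3r}$.

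Define $\tau(R)>0$ by
$$\exp(\tau(R)^2/4)=(3/\delta)^{3r}\;\mathbb E_{\mathcal Y}\exp\bigl(D(R,B_{\mathcal Y})^2/4\bigr).$$
Talagrand's inequality gives $\mathbb E_R\exp(\tau(R)^2/4)\le(6/\delta^2)^{3r}$. Jensen's inequality yields the stated bound on $\mathbb E\,\tau(R)^2$.

The definition also has the following consequence for every fixed $R$:

(∗) Every event of the contraction process with probability at least $(\delta/3)^{3r}$ contains an outcome with $D(R,B_{\mathcal Y})\le\tau(R)$.

**Step 2: representing $w$ by nested sets.** Fix $R$, $T$ and $w$, with coefficients $y$. Give each group $i$ three clocks $\xi_i^1,\xi_i^2,\xi_i^3$. All clocks are independent, and those of group $i$ are exponential with rate $y_i$ (infinite if $y_i=0$). Let $U^j_s$ be the union of the groups with $\xi^j_i\le s$, and let $X_s=U^1_s\cap U^2_s\cap U^3_s$.

An element $a$ enters $X_s$ at a time $\zeta_a$ distributed as $\zeta/w_a$, where $\zeta$ is the maximum of three independent exponentials of rate $1$. If $w_a=0$, it never enters. We have
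$$\kappa:=\mathbb E\,\zeta^{-1}\ge\frac1{\mathbb E\,\zeta}=\frac6{11},\qquad \mathbb E\,\zeta^{-2}=\int_0^\infty\frac{2(1-e^{-s})^3}{s^3}\,ds\le3,$$
using $1-e^{-s}\le\min(s,1)$. Define
$$\tilde w_a=\frac1{\kappa\zeta_a}=\frac1\kappa\int_0^\infty\mathbf 1[a\in X_s]\,\frac{ds}{s^2}.$$
Then $\mathbb E\,\tilde w_a=w_a$ and $(\mathbb E\,\tilde w_a^2)^{1/2}\le4w_a$.

**Step 3: a bound for fixed clocks.** By Lemma A.2 and (∗), there is an outcome $\mathcal Y$ with $D(R,B_{\mathcal Y})\le\tau(R)$ in which every $X_s$ has a set $Y$ satisfying (4). For every $Q\in B_{\mathcal Y}$ and every $s$, (3) and (4) give
$$f_{X_s}(Q)\ge f_Y(Q)-2\mu_{Y\setminus X_s}\ge(1-3\delta)\mu_Y\ge(1-3\delta)\mu_{X_s}.$$
Integrating against $ds/(\kappa s^2)$ shows that $f_{\tilde w}(Q)\ge(1-3\delta)\mu_{\tilde w}$ for all $Q\in B_{\mathcal Y}$.

Put $\alpha_u=f_{\tilde w}(u)$ for $u\notin T$, and $\alpha_u=0$ for $u\in T$. By the definition of $D$, some $Q\in B_{\mathcal Y}$ has $\sum_{u\in Q\setminus R}\alpha_u\le\tau(R)\|\alpha\|_2$. Monotonicity and submodularity now give
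$$f_{\tilde w}(R\cup T)\ \ge\ f_{\tilde w}(Q)-\sum_{u\in Q\setminus(R\cup T)}f_{\tilde w}(u)\ \ge\ (1-3\delta)\mu_{\tilde w}-\tau(R)\|\alpha\|_2. \tag{6}$$

**Step 4: averaging over the clocks.** By Minkowski's inequality,
$$\bigl(\mathbb E f_{\tilde w}(u)^2\bigr)^{1/2}\le\sum_af_a(u)\,(\mathbb E\,\tilde w_a^2)^{1/2}\le4f_w(u).$$
Hence $\mathbb E\|\alpha\|_2\le4(\sum_{u\notin T}f_w(u)^2)^{1/2}$. Taking expectations of the two ends of (6) proves (5). ∎

**Lemma A.4.** *The repair loop terminates, and it adds $O(r/\delta^4)$ tokens in expectation.*

*Proof.* Since $f_g(M)\ge\mu_g$, a group $g$ that triggers the loop has a token $u\notin K$ with $f_g(u)>0$. So the loop is well defined and ends within $|M|$ steps.

Fix $R$ and let $J=(4\Lambda\tau(R)/\delta)^2$. For a group weighting $w$, put $T_w=\{u:f_w(u)>\Lambda\mu_w/J\}$. By (3),
$$|T_w|\le J\qquad\text{and}\qquad\sum_{u\notin T_w}f_w(u)^2\le\Lambda^2\mu_w^2/J .$$
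Lemma A.3 gives $f_w(R\cup T_w)\ge(1-4\delta)\mu_w$. In other words, for every $y\ge0$, some set $T$ of at most $J$ tokens satisfies
$$\sum_iy_i\bigl[f_{g_i}(R\cup T)-(1-4\delta)\mu_{g_i}\bigr]\ge0 .$$
By the minimax theorem, there is a distribution over such sets $T$ with $\mathbb E f_g(R\cup T)\ge(1-4\delta)\mu_g$ for every group $g$. Let $z_u=\Pr[u\in T]$, so that $\sum_uz_u\le J$.

Suppose that a group $g$ triggers the loop at a set $K\supseteq R$. Then
$$\sum_{u\notin K}z_uf_g(u)\ \ge\ \mathbb E f_g(K\cup T)-f_g(K)\ \ge\ \delta\mu_g,$$
whereas $\sum_{u\notin K}f_g(u)\le\Lambda\mu_g$. Conditioned on the past, the token added in this step therefore has expected $z$-value at least $\delta/\Lambda$.

No token is added twice, so the added $z$-values sum to at most $J$. Thus the expected number of steps, given $R$, is at most $J\Lambda/\delta$. Averaging over $R$ gives $O(r\delta^{-3}\ln^4(1/\delta))$, which is $O(r/\delta^4)$. ∎

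**Proof of Theorem 4.4.** Let $M^{(h)}$ be the initial token set, let $M^{(l)}$ be the token set after iteration $l$, and let $\delta_l=2^{-l/5}\varepsilon/48$. Let $d_a^{(l)}$ be the number of tokens of $M^{(l)}$ that cover $a$. For a group $g$, define
$$\Phi_l=\sum_{a\in g}\phi_{2^{-l}}\bigl(d_a^{(l)}\bigr).$$
Then $\Phi_h\ge\sum_{a\in g}(1-e^{-x(a)})$, and $\Phi_0$ is the number of elements of $g$ covered by the output.

In iteration $l$, an element that loses tokens in the trimming has $\mu_a\ge1-\delta_l$. Every other element has $\mu_a=\phi_{2^{-l-1}}(d_a^{(l+1)})$. Hence $\mu_g\ge(1-\delta_l)\Phi_{l+1}$. After the repair,
$$\Phi_l\ge f_g(K)\ge(1-5\delta_l)\mu_g\ge(1-6\delta_l)\Phi_{l+1}.$$
Since $\sum_{l\ge0}2^{-l/5}<8$, we have $6\sum_l\delta_l\le\varepsilon$, and so $\Phi_0\ge(1-\varepsilon)\Phi_h$.

By Lemma A.4, $\mathbb E|M^{(l)}|\le\frac12\mathbb E|M^{(l+1)}|+O(r/\delta_l^4)$. Therefore
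$$\mathbb E|S|\le2^{-h}|M^{(h)}|+O(r/\varepsilon^4)\sum_{l\ge0}2^{-l}\,2^{4l/5}=|x|+O(r/\varepsilon^4).$$
There are $h$ iterations, each with at most $2^h|x|$ repair steps, which gives the running time. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** Let $\eta=\varepsilon/4$, sample RR sets as in Section 2.2, and assume (1).

We first handle small quotas. Start with $H=\emptyset$, and while some group is disjoint from $H$, add one of its members. Each added member lies outside all groups handled later. These groups, in reverse order, thus form a chain, and $|H|\le r$. Every seed set containing $H$ gives each group influence at least $1$.

Next, view the groups as sets of RR sets, and define
$$L_i(x)=\frac1N\sum_{a\in g_i}\min\{1,x(a)\}.$$
Maximize $L_1(x)$ over $x\in[0,1]^V$, subject to $|x|\le k$ and $L_i(x)\ge q_i-\eta$ for $i\ge2$. This is a linear program. By (1), the constrained optimal seed set is feasible for it, so its solution $x$ has $L_i(x)\ge q_i-\eta$ for all $i\in[m]$.

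Let $h=\lceil\log_2n\rceil$, and round the entries of $(1-\eta)x$ up to multiples of $2^{-h}$. The resulting vector $x'$ has $|x'|\le(1-\eta)k+1$. By concavity,
$$1-e^{-x'(a)}\ge(1-1/e)(1-\eta)\min\{1,x(a)\}.$$

Apply Theorem 4.4 to $x'$ with accuracy $\eta$, and let $S$ be its output together with $H$. If $q_i<1$, then $I_i(S)\ge1>q_i$. If $q_i\ge1$, then
$$I_i(S)\ge(1-1/e)(1-\eta)^2(q_i-\eta)-\eta\ge(1-1/e-4\eta)\,q_i .$$
These bounds hold for every outcome of the rounding.

Finally, $\mathbb E|S|\le(1-\eta)k+1+r+O(r/\eta^4)$. If $k\ge cr/\varepsilon^5$ and $c$ is large enough, this is at most $(1-\eta/2)k$. By Markov's inequality, $|S|\le k$ with probability at least $\eta/2$. Repeat the rounding $\lceil6/\eta\rceil$ times and return the smallest output. The total failure probability is at most $0.1+e^{-3}<1/3$. ∎
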